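\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4wide,times}

\def\OPT{\mathrm{OPT}}
\def\ALG{\mathrm{ALG}}
\def\OSRC{\text{OnlSumRad}}
\def\CC{\text{Count-SumRad}}

\title{Online Sum-Radii Clustering by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In Online Sum-Radii Clustering, an algorithm covers $n$ points, revealed one at a time, by balls that it cannot change later. It pays a fixed charge plus the radius for every ball. Fotakis and Koutris (MFCS 2012) proved that the best deterministic competitive ratio is $\Theta(\log n)$, with an upper bound for all metric spaces and a lower bound for ternary Hierarchically Well-Separated Trees (HSTs) and for the Euclidean plane. We give a short and self-contained proof of this theorem. Both lower bounds come from one counting inequality, with no classification of subtrees and no metric embedding. For the upper bound, we choose each radius by counting nearby cluster centers. This rule is $(7+6\log_2 n)$-competitive, and its analysis needs neither linear programming nor a rounding of the optimal solution.
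\end{abstract}

\section{Introduction}
\label{sec:intro}

A clustering of points in a metric space should use few clusters, and its clusters should be small. \emph{Sum-Radii Clustering} combines the two goals in one objective: the points are covered by balls, and a ball of radius $r$ costs $f+r$, for a given $f>0$. In the online version, $\OSRC$ for short, each point must be covered before the next one is revealed, and a ball cannot be moved or resized once it is bought. An algorithm must therefore guess, from the points seen so far, where a large ball will pay off.

In this work, we revisit the main theorem of Fotakis and Koutris \cite{FK14}, which says that for deterministic algorithms, this guessing costs a factor of $\Theta(\log n)$ on $n$ points.

\subsection{Previous Work}

Charikar and Panigrahy \cite{CP04} gave a primal-dual $3$-approximation for the offline problem. Csirik et al.~\cite{CEIL13} studied the online problem on the line, with diameters in place of radii, and obtained a constant competitive ratio.

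The theorem of Fotakis and Koutris has three parts, and we know of no proof other than theirs. First, they prove a lower bound of $\Omega(\log n)$ on ternary HSTs. They divide the subtrees that receive demands into good and bad ones, bound the number of good subtrees directly, and control the bad ones by a recurrence over the levels. Second, they transfer this bound to the Euclidean plane. This requires an embedding of the tree, an estimate of its distortion, and a simulation of any planar algorithm on the tree. Third, they give an $O(\log n)$-competitive primal-dual algorithm for general metrics. It rounds the radii to values $2^k f$ and searches the metric space for a largest ball whose dual constraint has become tight.

\subsection{Contribution}

We prove all three parts by direct counting.

In Section~\ref{sec:lower}, we obtain both lower bounds (Theorems~\ref{thm:tree} and~\ref{thm:plane}) from one lemma. The adversary walks along a list of points, and the cost of the algorithm's latest cluster determines how far it jumps. The left-to-right order and the averaging over one offline solution per level are taken from \cite{FK14}, and go back to Meyerson \cite{Mey05}. The simplification is that the jumps made within a block of the list add up to at least the length of that block. This single inequality replaces the good and bad subtrees and the recurrence. Moreover, the adversary ignores where the algorithm places its clusters. The argument therefore runs directly in the plane, on the classical four-corner Cantor set, and the embedding, its distortion, and the simulation are not needed.

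In Section~\ref{sec:upper}, we give a $(7+6\log_2 n)$-competitive algorithm for general metrics (Theorem~\ref{thm:upper}) that uses only distances between demands. As in \cite{FK14}, the analysis compares both the optimal cost and the algorithm's cost to the number of demands that arrive uncovered. A local rule for the radius replaces the linear programs and the search for tight balls, and a doubling argument replaces the rounding of radii. Nothing is lost in the constant. The ratio $3(2+\log_2 n)$ stated in \cite{FK14} is measured against an optimum restricted to radii $2^k f$. Removing this restriction costs a factor of $2$ \cite[Proposition~1]{FK14}, so that analysis gives $12+6\log_2 n$ against the unrestricted optimum used here.

\subsection{Other Related Work}

On HSTs, $\OSRC$ generalizes the Parking Permit problem of Meyerson \cite{Mey05}, as shown in \cite{FK14}. Coester and Turoczy \cite{CT26} recently proved that the deterministic competitive ratio for $K$ permit types is exactly $K$. The lower bounds in \cite{Mey05,CT26} let the ratio between consecutive permit durations grow with $K$, and so they do not directly give $\Omega(\log n)$. Assigning to each point a radius that reflects the density around it is a familiar idea in Facility Location, see Mettu and Plaxton \cite{MP03} and B\u{a}doiu et al.~\cite{BCIS05}. Our proofs do not rely on any of these results.

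\section{Notation and Problem Definition}
\label{sec:model}

Let $(M,d)$ be a metric space. For $p\in M$ and $r\geq 0$, the \emph{cluster} $C(p,r)$ is the closed ball with center $p$ and radius $r$. We divide all distances and costs by the opening cost $f$, so that $C(p,r)$ costs $1+r$.

\smallskip\noindent{\bf Online Sum-Radii Clustering.}
The input is a sequence of $n$ \emph{demands}, which are points of $M$, with repetitions allowed. When a demand arrives, the algorithm assigns it to an open cluster that contains it, opening one if necessary. The center and the radius of an open cluster never change. We write $\ALG$ for the total cost of the algorithm's clusters, and $\OPT$ for the least total cost of a family of clusters that covers all demands. The \emph{competitive ratio} is the supremum of $\ALG/\OPT$ over inputs with $n$ demands.

\smallskip\noindent{\bf Trees.}
For $\alpha>1$, the \emph{$b$-ary strict $\alpha$-HST} of height $K$ is the complete $b$-ary tree with its leaves at level $0$ and its root at level $K$, in which each edge between levels $k$ and $k+1$ has length $\alpha^k$. Its nodes form a metric space under the shortest path distance.

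\section{Lower Bounds on the Deterministic Competitive Ratio}
\label{sec:lower}

We fix an integer $b\geq 2$ and consider a list of $b^K$ points $p_0,p_1,\ldots,p_{b^K-1}$. For an integer $k\geq 0$, a \emph{$k$-block} consists of all points $p_t$ with a given value of $\lfloor t/b^k\rfloor$. The following lemma only asks that the blocks be cheap to cover and far from each other.

\begin{lemma}\label{lem:lower}
Let $\alpha\in(1,b)$ and $\gamma>0$ be constants, and let $K=\lfloor\log_b n\rfloor$. Suppose that $M$ contains a list of $b^K$ points such that, for every $k\geq 0$,
\begin{enumerate}
\item[(i)] each $k$-block is contained in a cluster of cost at most $\gamma\alpha^k$, and
\item[(ii)] points in different $k$-blocks are at distance at least $2\alpha^k$.
\end{enumerate}
Then every deterministic algorithm for $\OSRC$ on $M$ has competitive ratio $\Omega(\log n)$.
\end{lemma}

\begin{proof}
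The adversary starts at $t_1=0$. In step $i$, it presents the demand $p_{t_i}$, observes the cost $c_i\geq 1$ of the cluster to which this demand is assigned, and sets $\ell_i=\lceil\log_\alpha c_i\rceil$. It then jumps to
\[
 t_{i+1}=\text{the least multiple of $b^{\ell_i}$ greater than $t_i$}\,,
\]
and stops if $t_{i+1}\geq b^K$. This takes at most $n$ steps. The sequence is padded to length $n$ with copies of $p_0$, which do not change $\OPT$.

The cluster used in step $i$ has radius less than $\alpha^{\ell_i}$, and the demands of later steps lie in other $\ell_i$-blocks. By (ii), it contains none of them. Hence different steps use different clusters, and
\begin{equation}\label{eq:alg}
 \sum_i \alpha^{\ell_i}\ \leq\ \alpha\sum_i c_i\ \leq\ \alpha\,\ALG\,.
\end{equation}

Now fix $k\in\{0,\ldots,K\}$ and a $k$-block $B$ that receives a demand. The adversary enters $B$ at its first point, because a jump with $\ell_i\geq k$ lands on a multiple of $b^k$, and a jump with $\ell_i<k$ cannot pass over one. It also leaves $B$ eventually, so the jumps that start in $B$ have total length at least $b^k$. Jump $i$ has length at most $b^{\ell_i}$, and thus the numbers $b^{\ell_i-k}$ for these jumps add up to at least $1$. This remains true if we cap each of them at $1$:
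\begin{equation}\label{eq:block}
 \sum_{i\,:\,p_{t_i}\in B}\min\{1,\,b^{\ell_i-k}\}\ \geq\ 1\,.
\end{equation}
By (\ref{eq:block}), at most $\sum_i\min\{1,b^{\ell_i-k}\}$ of the $k$-blocks receive a demand. By (i), we can cover them at a cost of at most $\gamma\alpha^k$ each, which bounds $\OPT$. Adding these bounds for $k=0,\ldots,K$, we get
\begin{align*}
 (K+1)\,\OPT
 &\ \leq\ \gamma\sum_i\Bigl(\,\sum_{k\leq \ell_i}\alpha^k+\sum_{k>\ell_i}\alpha^k\, b^{\ell_i-k}\Bigr)\\
 &\ \leq\ \gamma\Bigl(\frac{\alpha}{\alpha-1}+\frac{\alpha}{b-\alpha}\Bigr)\sum_i\alpha^{\ell_i}\,,
\end{align*}
where we sum the two geometric series using $1<\alpha<b$. By (\ref{eq:alg}), the last expression is at most $\ALG$ times a constant that depends only on $b$, $\alpha$, and $\gamma$. Since $K+1>\log_b n$, the lemma follows.
\qed\end{proof}

\subsection{A Lower Bound on Trees}

\begin{theorem}\label{thm:tree}
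For any fixed $\alpha\in(1,3)$, every deterministic algorithm for $\OSRC$ on ternary strict $\alpha$-HSTs has competitive ratio $\Omega(\log n)$.
\end{theorem}

\begin{proof}
We take $b=3$ and list the leaves of the tree of height $K=\lfloor\log_3 n\rfloor$ from left to right. For $k\leq K$, a $k$-block is the set of leaves below a node at level $k$. A cluster centered at this node covers the block at cost $1+\frac{\alpha^k-1}{\alpha-1}\leq\frac{\alpha}{\alpha-1}\,\alpha^k$. A path between different $k$-blocks uses two edges of length $\alpha^k$. Hence Lemma~\ref{lem:lower} applies with $\gamma=\alpha/(\alpha-1)$.
\qed\end{proof}

\subsection{A Lower Bound on the Plane}

\begin{theorem}\label{thm:plane}
Every deterministic algorithm for $\OSRC$ on the Euclidean plane has competitive ratio $\Omega(\log n)$.
\end{theorem}

\begin{proof}
We take $b=4$ and $K=\lfloor\log_4 n\rfloor$. We cut a square of side $2\cdot 3^K$ into a $3\times 3$ grid, keep the four corner squares, and repeat inside each of them, for $K$ rounds in total. We list the centers of the $4^K$ final squares in depth-first order. For $k\leq K$, a $k$-block is the set of listed points in one kept square of side $2\cdot 3^k$. A disk covers this square at cost $1+\sqrt{2}\cdot 3^k\leq 3\cdot 3^k$. Any two such squares are separated by a strip of width at least $2\cdot 3^k$. Hence Lemma~\ref{lem:lower} applies with $\alpha=\gamma=3$.
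\qed\end{proof}

\section{A Matching Online Algorithm}
\label{sec:upper}

In this section, $(M,d)$ is an arbitrary metric space. The algorithm does not need to know $n$.

\smallskip\noindent{\bf The Algorithm.}
The algorithm, called $\CC$, keeps the set $S$ of the \emph{centers} of its clusters, which is initially empty. A demand that lies in an open cluster is assigned to that cluster. Any other demand $u$ is first added to $S$, and then receives the \emph{weight}
\[
 w(u)=\text{the largest integer $w$ such that } |S\cap C(u,2w)|\geq w\,.
\]
The algorithm opens $C(u,6w(u))$ and assigns $u$ to it. The weight of $u$ is never updated. We have $1\leq w(u)\leq n$, because $u\in S$ and $|S|\leq n$.

\smallskip\noindent{\bf Competitive Analysis.}
We prove the following guarantee.

\begin{theorem}\label{thm:upper}
In every metric space, $\CC$ is $(7+6\log_2 n)$-competitive.
\end{theorem}

From now on, $S$ denotes the final set of centers. Since $\ALG=|S|+6\sum_{u\in S}w(u)$, the theorem is immediate from the next two lemmas. Both use the fact that no center lies in the cluster of an earlier center.

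\begin{lemma}\label{lem:centers}
$|S|\leq\OPT$.
\end{lemma}

\begin{proof}
Every feasible solution covers $S$, so it suffices to show that any cluster $C(p,r)$ contains at most $1+r$ centers. Suppose that it contains $m+1$ centers, with $m>r$, and let $u$ be the $m$-th of them to arrive. Then $C(p,r)\subseteq C(u,2m)$, so $C(u,2m)$ holds at least $m$ centers when the weight of $u$ is computed. Hence $w(u)\geq m$, and the cluster opened at $u$ contains all of $C(p,r)$. This includes the last of the $m+1$ centers, a contradiction.
\qed\end{proof}

\begin{lemma}\label{lem:weights}
$\sum_{u\in S}w(u)\leq(1+\log_2 n)\,|S|$.
\end{lemma}

\begin{proof}
Let each center $u$ charge one unit to every center in $C(u,2w(u))$. By the definition of its weight, $u$ charges at least $w(u)$ units. If $u$ and a later center $u'$ both charge $v$, then
\[
 6w(u)\ <\ d(u,u')\ \leq\ d(u,v)+d(v,u')\ \leq\ 2w(u)+2w(u')\,,
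\]
and so $w(u')>2w(u)$. Since all weights lie between $1$ and $n$, each center $v$ is charged at most $1+\log_2 n$ times.
\qed\end{proof}

\section{Conclusions and Open Problems}

Theorems~\ref{thm:tree}, \ref{thm:plane}, and~\ref{thm:upper} together give the theorem of Fotakis and Koutris: the deterministic competitive ratio of $\OSRC$ is $\Theta(\log n)$ in general metric spaces, on ternary HSTs, and on the Euclidean plane.

We have not addressed the randomized and fractional results of \cite{FK14}. Our adversary reacts to the cost of every cluster, so it gives no bound for randomized algorithms against an oblivious adversary. To our knowledge, the gap between $\Omega(\log\log n)$ and $O(\log n)$ left in \cite{FK14} for such algorithms remains open.

\end{document}
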